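# Beyond the Sum of Reciprocal Gaps: Asymptotic Regret Bounds for Combinatorial Bandits with Ranking Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial bandits with *ranking feedback*, a learner plays $k$ out of $n$ arms and sees the first $m$ positions of a *Plackett–Luce* (PL) ranking. The best known instance-dependent bound on the *top-$k$ regret* contains the term $\frac1m\sum_{j>k}\Delta_j^{-1}\ln T$, which is at least linear in the number of suboptimal arms. We study how far this term can be lowered. We introduce an explicit quantity $\Phi(\theta)$ and compare it with the Graves–Lai coefficient $c^*(\theta)$ of $\ln T$. On every instance with a unique optimal set, $c^*\ge\Phi/80$. If moreover $n\ge3k$, then $c^*\le(C/\varepsilon)(\Phi+n^\varepsilon)$ for all $\varepsilon\in(0,1]$, with $C$ an absolute constant. A computationally inefficient policy achieves the coefficient $c^*$ as $T\to\infty$ and keeps $\tilde{\mathcal O}(\sqrt T)$ worst-case regret. When $n\ge3k$, the optimal weights are equal, and each subsequent weight is half the previous one, $c^*=\mathcal O(\ln n)$, although the reciprocal gaps sum to $\Theta(n)$. For fixed $k$, no instance with equal optimal weights has a coefficient of smaller order.

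## 1 Introduction

Rankings are often easier to collect than numerical scores, and this has made them a common form of feedback in online learning. In *Combinatorial Multi-Armed Bandits with Ranking feedback* (CMABs-R, Saha and Gopalan, 2019), the arms have unknown weights $1=\theta_1\ge\dots\ge\theta_n>0$. The learner plays $k$ arms per round, earns their average weight, and observes the top $m$ positions of a PL ranking of them.

Migali et al. (2026) determine the worst-case regret of this problem, up to logarithmic factors and for large horizons. With $\Delta_j:=\theta_k-\theta_j$, their algorithm Top-$k$-UIF also has regret

$$\mathcal O\Big(\frac{1+\ln(k/m)}{m}\sum_{j>k}\frac{\ln T}{\Delta_j}+\frac{kn(n-k)}m\ln T\Big).\tag{1}$$

They give no instance-dependent lower bound. The sum in (1) looks unavoidable, since every suboptimal arm must be ruled out. For full rankings, Saha and Gopalan (2019) indeed state a lower bound proportional to $n-k$.

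However, the PL model offers a second way to rule out an arm. A loss against an optimal arm is weak evidence, because optimal arms also lose to each other. A loss against an arm known to be very light is strong evidence. It can therefore pay to play sets made of bad arms.

**Research Question:** What is the smallest achievable coefficient of $\ln T$ on a given instance, and how far below the sum of reciprocal gaps can it be?

**Table 1:** Coefficient of $\ln T$, up to absolute constants, for $\theta_1=\dots=\theta_k=1$ and $n\ge k^3$.

| Suboptimal weights $\theta_{k+s}$, $s\geq1$ | Gap term $\frac1m\sum_j\Delta_j^{-1}$ | Coefficient $c^*$ (this work) |
|---|---|---|
| arbitrary in $[1/2,1)$ | $\frac1m\sum_j\Delta_j^{-1}$ | $\frac1m\sum_j\Delta_j^{-1}$ |
| all equal to $z\in[1/k,1/2]$ | $n/m$ | $zn/m$ |
| $1/(s+1)$ | $n/m$ | $n/(km\ln n)$ |
| $2^{-s}$ | $n/m$ | between $\frac{\ln n}{km}$ and $\ln n$ |

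**Original Contribution.**

- In Section 3, we define $\Phi(\theta)$ and prove a lower bound of order $\Phi(\theta)\ln T$ for every instance with a unique optimal set (Theorem 1).
- In Section 4, we prove asymptotic upper bounds (Theorem 2). The first removes both $\ln(k/m)$ and $kn(n-k)/m$ from the coefficient in (1). The second, for $n\ge3k$, matches $\Phi$ up to a factor $\mathcal O(1/\varepsilon)$ and an additive $n^\varepsilon$.
- In Section 5, we specialize to equal optimal weights. For fixed $k$, the coefficient can fall to order $\ln n$ and no further (Theorem 3). Hence the lower bound of Saha and Gopalan (2019) does not hold on every instance.

Section 2 fixes the notation and Appendix A reviews related work. The proofs are in Appendices B–E.

## 2 Setting

Fix $2\le k<n$, and write $[\![a,b]\!]:=\{a,\dots,b\}$ and $[\![b]\!]:=[\![1,b]\!]$. The first $k-1$ positions determine a ranking of $k$ arms, so we assume $1\le m\le k-1$.

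An instance is a vector $\theta\in(0,\infty)^n$, scaled so that its maximum is one. We write $\theta(S):=\sum_{i\in S}\theta_i$. In round $t$, the learner plays a $k$-set $S_t$. It observes $m$ successive draws without replacement from $S_t$, each with probabilities proportional to $\theta$.

The analysis labels the arms in non-increasing order of weight; the learner does not know this order. An instance is *separated* if $\theta_k>\theta_{k+1}$. The letter $C$ denotes absolute constants that may change from line to line.

**Learning Problem.** The *deficit* of a set is $G_S:=\theta([\![k]\!])-\theta(S)$. A policy, which may depend on the horizon $T$, has expected top-$k$ regret

$$\mathsf{Reg}_\theta(T):=\frac1k\,\mathbb E\sum_{t=1}^TG_{S_t}.$$

**Allocations.** Fix a separated $\theta$. Let $P^S_\theta$ be the law of the feedback from $S$, and let $D_S(\theta'):=\mathrm{KL}(P^S_\theta\|P^S_{\theta'})$. An *allocation* $N$ assigns a number $N_S\ge0$ to each $k$-set, standing for $N_S\ln T$ plays. Define

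$$\mathrm{cost}(N):=\frac1k\sum_SN_SG_S,\qquad I_N(\theta'):=\sum_SN_SD_S(\theta').$$

An *alternative* is a positive vector $\theta'$ that agrees with $\theta$ on $[\![k]\!]$ and has $\theta'_j\ge\theta_k$ for some $j>k$. An allocation is *feasible* if $I_N(\theta')\ge1$ for every alternative. The coefficient of Graves and Lai (1997) is

$$c^*(\theta):=\inf\{\mathrm{cost}(N):N\text{ feasible}\}.$$

This program has $\binom nk$ variables and a continuum of constraints. Our main task is to evaluate it.

## 3 Instance-Dependent Regret Lower Bound

The quantity $\Phi$ has three ingredients.

**Exposure.** Give the optimal arms independent exponential clocks of rates $\theta_1,\dots,\theta_k$. Let $Y$ be the time of the $m$-th ring, and define

$$\tau(z):=\int_0^\infty e^{-zt}\,\mathbb P(Y>t)\,dt.$$

Then $z\tau(z)$ is the probability that an extra arm of weight $z$, ranked together with $[\![k]\!]$, reaches the top $m$. The function $\tau$ measures the efficiency of testing an arm against the optimal ones.

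**Group efficiency.** For $u\in[\![m]\!]$, let

$$\Theta_u:=\theta_u+\dots+\theta_k,\qquad b_u:=k-u+1,\qquad v_u:=m-u+1.$$

Dropping arms $u,\dots,k$ creates a deficit of at most $\Theta_u$. It frees $b_u$ slots and $v_u$ observed positions. The efficiency of testing arms of weight $z$ against each other is

$$\beta(z):=\max_{u\in[\![m]\!]}\frac{v_ub_u}{\Theta_u}\ln\Big(1+\frac{\theta_k}{b_uz}\Big).$$

**Compression.** A very large ratio between consecutive weights is expensive to verify, so we cap these ratios at $n^3$:

$$\tilde\theta_j:=\theta_j\quad(j\le k),\qquad\tilde\theta_j:=\tilde\theta_{j-1}\max\{\theta_j/\theta_{j-1},\,n^{-3}\}\quad(j>k).$$

For $j>k$, set

$$e_j:=\tau(\theta_j)+\beta(\tilde\theta_j),\qquad y_j:=\frac{\theta_k}{k\Delta_je_j},\qquad\Phi(\theta):=\sum_{j>k}y_j.$$

**Theorem 1 (Lower Bound).** *For every separated $\theta$,*

$$c^*(\theta)\ge\Phi(\theta)/80.$$

*Moreover, let $a<1$, and let a policy have regret $\mathcal O(T^a)$ on every instance, separated or not. Then, on every separated $\theta$,*

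$$\liminf_{T\to\infty}\frac{\mathsf{Reg}_\theta(T)}{\ln T}\ge(1-a)\,c^*(\theta).$$

*Proof Sketch.* We show that, up to a constant, $(y_j)$ is a dual solution of the program defining $c^*$. Fix a played set $S$. While the unranked arms weigh at least $G_S$, a coupling with the optimal set bounds the information through $\tau$. The remaining positions can only come from dropping heavy arms, and concavity bounds their information through $\beta$. For arms below a very large ratio, the alternative first moves the whole tail from $\theta$ to $\tilde\theta$, which is hard to detect. See Appendix B. □

For a fixed policy and horizon, the regret is continuous in $\theta$. A worst-case bound over separated instances therefore extends to all instances. In particular, Theorem 1 applies, for every $a>1/2$, to any policy with $\tilde{\mathcal O}(\sqrt T)$ worst-case regret.

## 4 The Certify-Then-Commit Algorithm

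For a separated vector $\hat\theta$ with optimal set $\hat S$, let

$$\mathrm{Alt}^+(\hat\theta):=\Big\{\theta':\max_{j\notin\hat S}\theta'_j\ge\min_{i\in\hat S}\theta'_i\Big\}.$$

**Algorithm 1 (Certify-Then-Commit).** Let $L:=\ln T$ and $\lambda:=\ln L$.

1. Play every $k$-set $\lceil\sqrt L\rceil$ times. Form a normalized estimate $\hat\theta$ from ratios of winner counts.
2. Computing costs and divergences under $\hat\theta$, find a cheapest $\hat N$ such that $\sum_S\hat N_S\le\lambda$ and $I_{\hat N}\ge1+2/\lambda$ on $\mathrm{Alt}^+(\hat\theta)$.
3. Play every $S$ another $n_S:=\lceil\hat N_SL+\sqrt L\rceil$ times. Let $\hat P_S$ be the empirical law of the new feedback.
4. If $\sum_Sn_S\,\mathrm{KL}(\hat P_S\|P^S_{\theta'})\ge(1+1/\lambda)L$ for all $\theta'\in\mathrm{Alt}^+(\hat\theta)$, play $\hat S$ until the end.

If a step is undefined or the test fails, run Top-$k$-UIF, tuned for horizon $T$, in the remaining rounds.

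**Algorithmic Rationale.** This outer scheme is standard (Lattimore and Szepesvári, 2017; Dong and Ma, 2023). The new part is the construction of cheap feasible allocations from three devices.

1. *Substitution.* Arm $j$ replaces arm $k$ in the optimal set. This suits arms whose weight is close to $\theta_k$.
2. *Reference groups.* Once a group of arms is known to be light, many other arms are ruled out by losing to it.
3. *Chains.* A reference group is shown to be very light through a sequence of successively lighter groups. A chain with $t$ links needs an allocation of order $1/t$ per link. Its total cost does not grow with $t$, while the certified weight decays exponentially in $t$.

**Regret Upper Bound.** Let $\rho:=\max_{j>k}\tilde\theta_{j-1}/\tilde\theta_j$, so that $\rho\le n^3$.

**Theorem 2 (Upper Bounds).** *On every separated $\theta$, Algorithm 1 satisfies*

$$\limsup_{T\to\infty}\frac{\mathsf{Reg}_\theta(T)}{\ln T}\le c^*(\theta).$$

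*Its worst-case regret exceeds that of Top-$k$-UIF by at most $\mathcal O(\ln T\ln\ln T)$, with a constant depending only on $n$ and $k$. Furthermore, for separated $\theta$:*

1. *It holds that*
$$c^*(\theta)\le\sum_{j>k}\frac{4\theta_k}{k\Delta_j\tau(\theta_j)}\le\frac8m\sum_{j>k}\frac{\theta_k}{\Delta_j}.$$
*If $\theta_n\ge\theta_k/2$, then $c^*(\theta)\le20\,\Phi(\theta)$.*

2. *If $n\ge3k$, then for every $B\ge2$,*
$$c^*(\theta)\le C\Big[\Big(1+\frac{\ln\rho}{\ln B}\Big)\Phi(\theta)+B\ln n\Big].$$

Taking $B=2n^{\varepsilon/2}$ gives, for $n\ge3k$ and $\varepsilon\in(0,1]$,

$$\frac{\Phi(\theta)}{80}\le c^*(\theta)\le\frac C\varepsilon\big(\Phi(\theta)+n^\varepsilon\big).\tag{2}$$

If $\rho$ is bounded by an absolute constant, the choice $B=2$ gives $c^*\le C(\Phi+\ln n)$. The proofs are in Appendices C and D.

## 5 Connection with the Sum of Reciprocal Gaps

When the optimal weights are equal, $\Phi$ becomes a discounted version of the sum in (1).

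**Theorem 3 (Equal Optimal Weights).** *Let $\theta_1=\dots=\theta_k=1>\theta_{k+1}$.*

1. *We have $\Psi/3\le\Phi\le\Psi$, where*
$$\Psi:=\frac1{km}\sum_{j>k}\frac{1}{\Delta_j\ln\big(1+1/(k\tilde\theta_j)\big)}.$$
2. *If $n\ge3k$ and $\theta_{k+s}=2^{-s}$, then $c^*(\theta)\le C\ln n$. If $n\ge k^3$, all entries of Table 1 hold.*
3. *Whatever the suboptimal weights,*
$$c^*(\theta)\ge\frac1{80km}\ln\frac{n+1}{k+1}.$$

Thus the gap term in (1) has the right order when the suboptimal arms are close to the optimal ones. On the halving profile with $k$ fixed, it is too large by a factor of order $n/\ln n$.

Saha and Gopalan (2019, Section 4.1 of the arXiv version) state the lower bound $\frac{\theta_1\theta_{k+1}}{\theta_k-\theta_{k+1}}\cdot\frac{n-k}k$ on the coefficient, for full rankings and every instance. Their argument uses one particular family of instances. On the halving profile their expression equals $(n-k)/k$, so the general statement fails for fixed $k$ and large $n$. This does not depend on knowing the horizon: restarting Algorithm 1 with horizons $2^{2^r}$ gives a coefficient of at most $4c^*$ on every separated instance.

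## 6 Conclusions

For $n\ge3k$, we determined the coefficient of $\ln T$ for CMABs-R up to the slack in (2). Comparisons among bad arms can make it logarithmic in $n$, while preserving $\tilde{\mathcal O}(\sqrt T)$ worst-case regret.

The instance-dependent guarantees are asymptotic, whereas (1) holds at finite horizons. Algorithm 1 also enumerates all $k$-sets. An efficient finite-time version remains open, as does a characterization without the additive term or the condition $n\ge3k$.

## A Related Works

**Online Learning from Ranking Feedback.** The closest works are Saha and Gopalan (2019) and Migali et al. (2026). From the latter we borrow the use of exponential clocks, comparisons with a pivot, and the fallback algorithm. Cesa-Bianchi and Papini (2026) study winner feedback with adversarial rewards. Chen et al. (2018) and Goldberger and Rudi (2026) study top-$k$ identification rather than regret.

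**Dueling Bandits.** Komiyama et al. (2015) find the optimal coefficient over general preference matrices with a Condorcet winner. There, a suboptimal arm may also be eliminated by another suboptimal arm. However, each duel contributes at most $\ln2$ to the relevant divergence, and evidence does not accumulate along a chain.

**Structured Bandits.** The allocation program is due to Graves and Lai (1997); see also Combes et al. (2017). Lattimore and Szepesvári (2017) show that clearly suboptimal actions can be the cheapest source of information. The link between $c^*$ and regret is therefore not new, and we prove it only to cover our non-compact parameter space. Our contribution is the evaluation of $c^*$.

**Order Statistics.** Expressions of the form $\max_uv_u/\Theta_u$ appear in the estimates of Gordon et al. (2006) for order statistics of non-identical random variables.

## B Analysis for the Lower Bound

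### B.1 Preliminaries

A PL ranking is the order in which independent clocks $X_i\sim\mathrm{Exp}(\theta_i)$ ring. In particular, its restriction to a subset is again a PL ranking.

For a played set $S$, let $Q_u$ be the set of arms left before the $u$-th draw. Let $d_Q(\theta')$ be the divergence between the winner distributions on $Q$ under $\theta$ and $\theta'$. Expectations are taken under $\theta$. The chain rule gives

$$D_S(\theta')=\mathbb E\sum_{u\le m}d_{Q_u}(\theta').\tag{3}$$

Let $Y_S$ be the time of the $m$-th ring in $S$, and let $Q(t)$ be the arms of $S$ that have not rung by time $t$. The mean holding time in state $Q$ is $1/\theta(Q)$, so for any function $f$,

$$\mathbb E\sum_{u\le m}\frac{f(Q_u)}{\theta(Q_u)}=\mathbb E\int_0^{Y_S}f(Q(t))\,dt.\tag{4}$$

Suppose that, on $Q$, the vector $\theta'$ differs from $\theta$ only by raising coordinate $j$. With $M:=\theta(Q\setminus\{j\})$, differentiation in $\theta'_j$ gives

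$$d_Q(\theta')=\frac1{\theta(Q)}\int_{\theta_j}^{\theta'_j}\frac{z-\theta_j}{z}\cdot\frac M{M+z}\,dz.\tag{5}$$

We also use two standard bounds on the Bernoulli divergence:

$$\mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2,\qquad\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2.\tag{6}$$

**Lemma 4 (Properties of the Efficiencies).**

1. *Suppose $Y$ is realized as $f(X,V)$, where $X\sim\mathrm{Exp}(z)$ is independent of $V$ and $f$ is non-decreasing in $X$. Then $\mathbb P(X\le Y)\le2z\tau(z)$.*
2. *For $u\in[\![m]\!]$ and $z>0$,*
$$v_u\le2\Theta_u\tau(\theta_k),\qquad\tau(0)\le2m\tau(\theta_k),\qquad\beta(z)\le2\tau(\theta_k)\theta_k/z.$$
3. *The sequence $e_j$ is non-decreasing. The sequences $\theta_je_j$ and $y_j$ are non-increasing.*

*Proof.* (1) Let $X^\circ$ be an independent copy of $X$. If $X\le f(X,V)$, then $X^\circ\le f(X,V)$ or $X\le f(X^\circ,V)$, according to which copy is smaller. Each of these events has probability $z\tau(z)$.

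(2) At least $v_u$ of the arms $u,\dots,k$ ring by time $Y$. Since $\tau$ is decreasing, Part 1 gives $v_u\le\sum_{i=u}^k2\theta_i\tau(\theta_i)\le2\Theta_u\tau(\theta_k)$. Next, (4) gives $\tau(0)=\mathbb EY\le m/\Theta_m$, and $1/\Theta_m\le2\tau(\theta_k)$ by the case $u=m$. The last claim follows from the first and $\ln(1+x)\le x$.

(3) The functions $\tau$ and $\beta$ decrease, while $z\tau(z)$ and $z\beta(z)$ increase. The sequences $\theta_j$, $\tilde\theta_j$ and $\theta_j/\tilde\theta_j$ are non-increasing. The claims follow. □

### B.2 Information Provided by a Single Set

Fix $S\ne[\![k]\!]$, and write $G:=G_S$ and $J:=S\setminus[\![k]\!]$. Note that $\sum_{j\in J}\Delta_j\le G$.

Call position $u$ *high* if $\theta(Q_u)\ge G$, and *low* otherwise. Since $\theta(Q_u)\ge\Theta_u-G$, a low position has $\Theta_u<2G$. Let $u_0$ be the first $u\le m$ with $\Theta_u<2G$; if none exists, all positions are high. There are at most $v_{u_0}$ low positions, and each has $|Q_u|\le b_{u_0}$.

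**Lemma 5 (Exposure at High Positions).** *For $j\in J$,*

$$\mathbb E\sum_{u\text{ high}}\frac{\mathbb I[j\in Q_u]}{\theta(Q_u)}\le4\tau(\theta_j).$$

*Proof.* Write $S=\{s_1<\dots<s_k\}$, so that $\theta_{s_i}\le\theta_i$. Add independent auxiliary clocks $X'_i$ with rates $\theta_i-\theta_{s_i}$, which sum to $G$. The merged clocks $\min\{X_{s_i},X'_i\}$ have rates $\theta_i$. Realize $Y$ as their $m$-th ring, so that $Y\le Y_S$.

By (4), the left-hand side is at most

$$\mathbb E\min\{X_j,Y\}+\frac1G\,\mathbb E\int_Y^{Y_S}\theta(Q(t))\,dt.$$

Both $Y$ and $Y_S$ are stopping times for the filtration of all the clocks. By optional stopping, the first term equals $\mathbb P(X_j\le Y)/\theta_j$. This is at most $2\tau(\theta_j)$ by Lemma 4.1.

Again by optional stopping, the expected integral is the expected number of rings of $S$ in $(Y,Y_S]$. This number is at most the number of merged clocks that ring by time $Y$ through their auxiliary clock. Which of two exponential clocks rings first is independent of their minimum. The expectation is therefore at most

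$$\sum_{i\le k}\frac{\theta_i-\theta_{s_i}}{\theta_i}\cdot2\theta_i\tau(\theta_i)\le2G\tau(\theta_j).\qquad\square$$

For a vector $w\ge\theta$, define

$$L^w_S(j):=\mathbb E\sum_{u\le m}\mathbb I[j\in Q_u]\ln\Big(1+\frac{\theta_k}{w(Q_u)}\Big).$$

**Lemma 6 (Information per Unit of Deficit).** *For every $w\ge\theta$,*

$$\sum_{j\in J}\frac{\Delta_j}{\theta_k}\cdot\frac{L^w_S(j)}{\tau(\theta_j)+\beta(w_j)}\le8G.$$

*Proof.* By Lemma 5, high positions contribute at most $4\theta_k\tau(\theta_j)$ to $L_S^w(j)$. Their total contribution is at most $4\sum_{j\in J}\Delta_j\le4G$.

Consider a low position with remaining set $Q$, and write $b=b_{u_0}$ and $v=v_{u_0}$. Since $\ln(1+cx)\le\max\{1,c\}\ln(1+x)$,

$$\sum_{j\in Q\cap J}\frac{\ln(1+\theta_k/w(Q))}{\beta(w_j)}\le\frac{\Theta_{u_0}}{vb}\sum_{j\in Q}\max\Big\{1,\frac{bw_j}{w(Q)}\Big\}\le\frac{2\Theta_{u_0}}v.$$

As $\Delta_j\le\theta_k$, the low positions contribute at most $2\Theta_{u_0}\le4G$ in total. □

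**Lemma 7 (Compression).** *Let $w$ be non-increasing and agree with $\theta$ on $[\![k]\!]$, with $w_l/\theta_l$ non-decreasing in $l$. For any $Q$, with $a:=\min Q$,*

$$d_Q(w)\le\frac{\theta_a}{\theta(Q)}\sum_{l\in Q:\;w_l/\theta_l>w_a/\theta_a}\frac{w_l}{w_a}.\tag{7}$$

*Moreover, if $N$ is feasible and $I_N(w)\le1/2$, then $\sum_SN_SL^w_S(j)\ge1/2$ for all $j>k$.*

*Proof.* Let $r:=w_a/\theta_a$. Since $w_l\ge r\theta_l$ on $Q$, the likelihood ratio of any winner is at most $w(Q)/(r\theta(Q))$. This is at most one plus the right-hand side of (7), which proves (7).

Raising $w_j$ to $\theta_k$ gives an alternative $w'$. If $j\in Q$, this divides each winner probability on $Q$ by at most $1+\theta_k/w(Q)$. Hence $D_S(w')\le D_S(w)+L^w_S(j)$. The second claim follows from $I_N(w')\ge1$. □

### B.3 Proof of Theorem 1

Let $N$ be feasible. Call $j>k$ *moved* if $\tilde\theta_j\ne\theta_j$, and *unmoved* otherwise.

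**Unmoved arms.** Let $\theta'$ be $\theta$ with coordinate $j$ raised to $\theta_k$. For $Q\ni j$, (5) gives

$$d_Q(\theta')\le\frac{\Delta_j}{\theta_k}\ln\Big(1+\frac{\Delta_j}{\theta(Q)}\Big)\le2\Big(\frac{\Delta_j}{\theta_k}\Big)^2\ln\Big(1+\frac{\theta_k}{\theta(Q)}\Big).$$

The second inequality is immediate if $\Delta_j\ge\theta_k/2$. Otherwise $\theta_k/\theta(Q)\le2$, and we use $x\le2\ln(1+x)$ on $[0,2]$.

Feasibility now yields $1\le2(\Delta_j/\theta_k)^2\sum_SN_SL^\theta_S(j)$. Multiply by $y_j$, sum over $j$, and apply Lemma 6 with $w=\theta$:

$$\sum_{j\text{ unmoved}}y_j\le16\,\mathrm{cost}(N).\tag{8}$$

**Moved arms.** These arms have $\Delta_j\ge\theta_k/2$. Take $w=\tilde\theta$ in (7). Every index $l$ in that sum is moved and satisfies $\theta_a\tilde\theta_l/\tilde\theta_a\le n^{-3}\min\{\theta_a,\theta_k\}$. Therefore

$$d_Q(\tilde\theta)\le n^{-3}\sum_{l\in Q\text{ moved}}\min\{1,\theta_k/\theta(Q)\}.$$

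We sum over positions, leaving out the factor $n^{-3}$. By Lemma 5, high positions contribute at most $\sum_{l\in S\text{ moved}}4\theta_k\tau(0)\le8G\tau(0)$. By Lemma 4.2, low positions contribute at most $v_{u_0}b_{u_0}\le4kG\tau(0)$. Since $k\ge2$,

$$I_N(\tilde\theta)\le\frac{8k^2\tau(0)}{n^3}\,\mathrm{cost}(N)\le\frac{8\tau(0)}n\,\mathrm{cost}(N).$$

Suppose first that $I_N(\tilde\theta)>1/2$. Then $\mathrm{cost}(N)\ge n/(16\tau(0))$. On the other hand, Lemma 4.2 gives

$$\sum_{j\text{ moved}}y_j\le\frac{2n}{k\tau(\theta_k)}\le\frac{4n}{\tau(0)}.$$

Suppose instead that $I_N(\tilde\theta)\le1/2$. Lemma 7 gives $1\le8(\Delta_j/\theta_k)^2\sum_SN_SL_S^{\tilde\theta}(j)$ for every moved $j$. We multiply by $y_j$, sum, and apply Lemma 6 with $w=\tilde\theta$.

In both cases $\sum_{j\text{ moved}}y_j\le64\,\mathrm{cost}(N)$. Together with (8), this proves $\Phi\le80\,c^*$.

**From policies to allocations.** Let $T_S$ count the plays of $S$. Take an alternative with $\theta'_j>\theta_k$ for some $j>k$, so that $[\![k]\!]$ is suboptimal under $\theta'$. For $E:=\{T_{[\![k]\!]}\ge T/2\}$, the assumption on the policy gives $\mathbb P_\theta(E^c)+\mathbb P_{\theta'}(E)=\mathcal O(T^{a-1})$.

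The Bretagnolle–Huber inequality states that $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. Together with the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1), it yields

$$\sum_{S\ne[\![k]\!]}\mathbb E[T_S]\,D_S(\theta')\ge(1-a)\ln T-\mathcal O(1).$$

If the limit inferior in the theorem is finite, take a subsequence attaining it along which $\mathbb E[T_S]/\ln T\to N_S$ for all $S\ne[\![k]\!]$. Then $I_N\ge1-a$ on these alternatives, and on all alternatives by continuity. Hence $\mathrm{cost}(N)\ge(1-a)c^*$. □

## C Analysis of Algorithm 1

We prove the two claims on regret in Theorem 2. In this appendix, implicit constants may depend on $n$ and $k$.

**Worst case.** Steps 1–3 last $\mathcal O(L\lambda)$ rounds. A commitment to a suboptimal set requires the true $\theta$ to lie in $\mathrm{Alt}^+(\hat\theta)$. It therefore requires $\sum_Sn_S\mathrm{KL}(\hat P_S\|P^S_\theta)\ge(1+1/\lambda)L$.

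Condition on Step 1. Each $\hat P_S$ has at most $(n_S+1)^{k!}$ possible values. A value $P$ has probability at most $e^{-n_S\mathrm{KL}(P\|P^S_\theta)}$ (Cover and Thomas, 2006, Section 11.1). A wrong commitment thus has probability at most

$$e^{\mathcal O(\lambda)-(1+1/\lambda)L}=\mathcal O(1/T),$$

uniformly in $\theta$. This proves the worst-case claim.

**A comparison allocation.** Fix a separated $\theta$ and $\eta>0$. The value $c^*$ is finite by Appendix D.1. Choose $N$ with positive entries, cost at most $c^*+\eta$, and $I_N>1$ on all alternatives.

The sublevel sets of $I_N$ are compact modulo scaling, because bounded divergences keep all winner probabilities away from zero. Increase $N_{[\![k]\!]}$, which costs nothing. Eventually the infimum of $I_N$ over $\mathrm{Alt}^+(\theta)$ exceeds one. Otherwise, a limit of minimizers would, after rescaling, be an alternative with $I_N\le1$. Call the resulting allocation $N^\eta$.

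**Fixed instance.** By Hoeffding's inequality, the following event has probability $1-o(1/\lambda)$. All entries of $\hat\theta$ are within a factor $1+\mathcal O_\theta(L^{-1/5})$ of their true values, and so are those of each $\hat P_S$ if Step 3 is reached.

Write a divergence as cross-entropy minus entropy. On this event, replacing its first argument by any other of $P^S_\theta$, $P^S_{\hat\theta}$ and $\hat P_S$ changes it by $\mathcal O_\theta(L^{-1/5})(1+\mathrm{KL})$, uniformly in the second argument.

Since $\lambda L^{-1/5}=o(1/\lambda)$, the following hold for large $T$:

- the allocation $N^\eta$ is admissible in Step 2;
- the true cost of $\hat N$ is at most $c^*+\eta+o(1)$;
- the test succeeds, with $\hat S=[\![k]\!]$.

The event thus contributes at most $(c^*+\eta+o(1))L$ to the regret. Outside it, exploration costs $\mathcal O(L\lambda)$, and the fallback costs $\mathcal O_\theta(L)$ in expectation by (1). These contribute $o(L)$. Wrong commitments contribute $\mathcal O(1)$. Letting $\eta\to0$ completes the proof. □

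## D Analysis for the Upper Bounds

Throughout this appendix, $\theta'$ agrees with $\theta$ on $[\![k]\!]$. An allocation $N$ *certifies* a statement about $\theta'$ if the statement holds whenever $I_N(\theta')<1$. It *rules out* arm $j$ if it certifies $\theta'_j<\theta_k$. A sum of allocations certifies everything that its terms certify. An allocation that rules out every $j>k$ is feasible.

### D.1 Substitution

**Lemma 8.** *Arm $j>k$ can be ruled out at cost $4\theta_k/(k\Delta_j\tau(\theta_j))$.*

*Proof.* Play $S=[\![k-1]\!]\cup\{j\}$, which has deficit $\Delta_j$, and suppose $\theta'_j\ge\theta_k$. Let $Y^-\ge Y$ be the time of the $m$-th ring among $[\![k-1]\!]$.

For $t<\min\{X_j,Y^-\}$, we have $t<Y_S$, and $Q(t)$ contains $j$ and an optimal arm. Thus $M\ge\theta_k$ in (5), and $\theta(Q(t))\,d_{Q(t)}(\theta')\ge\Delta_j^2/(4\theta_k)$. By (3) and (4),

$$D_S(\theta')\ge\frac{\tau(\theta_j)\Delta_j^2}{4\theta_k}.$$

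Let $N_S$ be the reciprocal of this bound. □

Lemma 4.2 gives $\tau(\theta_j)\ge\tau(\theta_k)\ge m/(2k)$. If $\theta_n\ge\theta_k/2$, it also gives $e_j\le5\tau(\theta_j)$. Summing Lemma 8 over $j$ proves Theorem 2.1.

### D.2 Reference Groups and Chains

We may assume $B\ge e^8$, at the price of a larger $C$. Set $\gamma:=1+\ln\rho/\ln B$.

Call an arm $i$ *light* if $\beta(\tilde\theta_i)>32\tau(\theta_i)$. Fix a light arm with $k<i\le n-k$. Then $e_i\le2\beta(\tilde\theta_i)$, and Lemma 4.2 gives $\theta_i\le\theta_k/16$.

Let $u$ attain the maximum in $\beta(\tilde\theta_i)$. Write $b=b_u$ and $v=v_u$, so that $1\le v<b\le k$. Define

$$h:=\lfloor b/2\rfloor,\qquad i_0:=i+b-2,\qquad R:=[\![i,i+h-1]\!],\qquad\ell:=\ln\Big(1+\frac{\theta_k}{b\tilde\theta_i}\Big).$$

The set $R$ is the *reference group*.

To *probe* a $b$-set $H\subseteq[\![k,n]\!]$ means to play $[\![u-1]\!]\cup H$. This costs at most $\Theta_u/k\le1$ per unit of allocation. It reveals the first $v$ positions of a PL ranking of $H$.

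**Lemma 9 (Comparison with a Pivot).** *Let $H:=\{k\}\cup[\![i,i_0]\!]$. At cost $C\big(1+\sum_{j=i}^{i_0}1/(ke_j)\big)$, one can certify that $\theta'_j\le\theta_k/8$ for all $j\in[\![i,i_0]\!]$ and that $\theta'(R)\le18\,\theta(H)$.*

*Proof.* Probe $H$. Let $r:=\lceil\theta(H)/\theta_k\rceil$ and $r':=\min\{v,r\}$. Let $E$ be the event that arm $k$ takes one of the first $r'$ positions within $H$. Then

$$\mathbb P_\theta(E)\ge1-(1-1/r)^{r'}\ge\frac{r'}{2r}.$$

Suppose $\theta'_j>\theta_k/8$. Condition on at least one of $j$ and $k$ appearing in the first $v$ positions, an event that contains $E$. Then $j$ precedes $k$ with probability $\theta_j/(\theta_j+\theta_k)$, and likewise under $\theta'$ (Migali et al., 2026, Lemma 5). This probability is at most $1/16$ under $\theta$ and at least $1/9$ under $\theta'$. By (6), the divergence is at least $r'/(288r)$.

Suppose instead that $\theta'_j\le\theta_k/8$ on $[\![i,i_0]\!]$, but $\theta'(R)>18\theta(H)\ge9r\theta_k$. Before each of the first $r'$ draws, the remaining $\theta'$-weight is at least $8r\theta_k$. Hence $\mathbb P_{\theta'}(E)\le r'/(8r)$. By (6), the divergence is at least $r'/(8r)$.

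An allocation of $288r/r'$ therefore suffices. Its cost is at most

$$C\Big(1+\sum_{j=i}^{i_0}\frac{\Theta_u\theta_j}{kv\theta_k}\Big).$$

Finally, Lemma 4.3 gives $\theta_je_j\le\theta_ie_i\le2\theta_i\beta(\tilde\theta_i)\le2v\theta_k/\Theta_u$ for $j\ge i$. □

**Lemma 10 (Chains).** *Suppose $x:=\theta_k/\tilde\theta(R)\ge e^8$. At cost at most $B+2$, one can certify $\theta'(R)\le\theta_k\,x^{-1/(4\gamma)}$.*

*Proof.* Let $\Lambda:=\min\{B,x\}$. Consider the windows $W_a:=[\![a,a+h-1]\!]$ for $k<a\le i$. Their $\tilde\theta$-weights are non-increasing, and consecutive ones have ratio at most $\rho$. Also $\tilde\theta(W_{k+1})\ge\theta_k/\rho$ and $W_i=R$.

*Construction.* Set $Z_0:=\{k\}$. Given $Z_{s-1}$, let $W$ be the first window with $\tilde\theta(W)\le\tilde\theta(Z_{s-1})/\Lambda$. If $\tilde\theta(R)\le\tilde\theta(W)/\Lambda$, set $Z_s:=W$ and continue. Otherwise set $Z_s:=R$ and $t:=s$, and stop.

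Every ratio $\tilde\theta(Z_{s-1})/\tilde\theta(Z_s)$ lies in $[\Lambda,\Lambda^2\rho]$, and their product is $x$. Whether $\Lambda=B$ or $\Lambda=x$, it follows that

$$t\ln\Lambda\ge\frac{\ln x}{2\gamma}.\tag{9}$$

The ratio $\theta(W_a)/\tilde\theta(W_a)$ is a weighted average of the non-increasing sequence $\theta_l/\tilde\theta_l\le1$ over a sliding window. It is therefore non-increasing in $a$. Hence $\theta(Z_s)\le\theta(Z_{s-1})/\Lambda$ as well.

*One link.* Extend $Z_{s-1}$ to a $b$-set $H_s$ by adding consecutive arms from $\min Z_s$ onward. These arms exist because $i\le n-k$. Since $2h\le b\le3h$, the set $H_s$ contains $Z_s$, and the added arms weigh at most $3\theta(Z_s)$.

Under $\theta$, the winner of $H_s$ lies in $Z_{s-1}$ with probability at least $1/2$. It lies in $Z_s$ with probability at most $1/\Lambda$. Let $p'$ and $q'$ be these two probabilities under $\theta'$, and let $d_s:=d_{H_s}(\theta')$. Data processing and (6) give

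$$\ln\frac1{p'}\le2(d_s+\ln2),\qquad q'\le\frac2\Lambda+2d_s\le\frac2\Lambda e^{\Lambda d_s}.$$

Consequently,

$$\ln\frac{\theta'(Z_s)}{\theta'(Z_{s-1})}=\ln\frac{q'}{p'}\le-\ln\Lambda+3\ln2+(\Lambda+2)d_s.$$

*Summation.* Probe each $H_s$ with allocation $(\Lambda+2)/t$. If $I_N(\theta')<1$, then $\sum_s(\Lambda+2)d_s<t$. Since $\ln\Lambda\ge8$,

$$\ln\frac{\theta'(R)}{\theta_k}\le-t(\ln\Lambda-4)\le-\frac t2\ln\Lambda.$$

Now apply (9). □

**Lemma 11 (Comparison with the Reference Group).** *For $i_0<i'\le n$, all arms in $[\![i,i']\!]$ can be ruled out at cost*

$$C\Big(B+\gamma\,\frac{i'-i+1}{ke_i}\Big).$$

*Proof.* Use the allocation of Lemma 9, and that of Lemma 10 if $x\ge e^8$. Their cost is within the stated bound. They rule out $[\![i,i_0]\!]$ and certify $\theta'(R)\le\theta_k/\xi$ for a number $\xi$, independent of $\theta'$, such that

$$\xi\ge8/h,\qquad\ln(1+\xi)\ge\ell/(C\gamma).\tag{10}$$

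The first inequality holds because each arm of $R$ has $\theta'$-weight at most $\theta_k/8$. For the second, there are two cases:

- If $x\ge e^8$, use Lemma 10 and $\ell\le\ln(1+x)\le2\ln x$.
- If $x<e^8$, then $\theta_k\le e^8b\tilde\theta_i$. Lemma 9 gives $\theta'(R)\le18(\theta_k+b\theta_i)\le Cb\tilde\theta_i$.

Cover $[\![i+h,i']\!]$ by at most $4(i'-i+1)/b$ of its subsets $H'$ of size $b-h$. Probe each set $R\cup H'$. Suppose that $\theta'(R)\le\theta_k/\xi$ and that $\theta'_j\ge\theta_k$ for some $j\in H'$.

Consider a position $s\le\lceil v/4\rceil$ in the ranking of $R\cup H'$, with remaining set $Q$. Since $v\le2h$, fewer than $h/2$ arms have been drawn. Every arm of $R$ is at least as heavy as every arm of $H'$, and $|H'|\le2h$. Hence $\theta(R\cap Q)\ge\theta(Q)/5$. Moreover, $j$ is a lightest arm of $R\cup\{j\}$, so $\mathbb P(j\notin Q)\le(s-1)/(h+1)\le1/2$.

When $j\in Q$, condition on the winner lying in $(R\cap Q)\cup\{j\}$. The odds that $j$ wins are $o\le\min\{1,2/h\}$ under $\theta$. Under $\theta'$, they are at least $\xi\ge4o$. By (5) with $M=1$, the conditional divergence is at least

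$$\frac1{1+o}\int_{2o}^{\xi}\frac{dz}{2(1+z)}\ge\frac14\ln\frac{1+\xi}{1+\min\{2,\xi/2\}}\ge\frac1{40}\ln(1+\xi).$$

For the last step, the middle logarithm is at least $\xi/10$ if $\xi\le4$, and at least $0.3\ln(1+\xi)$ if $\xi\ge4$.

Summing over positions, the probe has divergence at least $v\ln(1+\xi)/1600$. By (10), an allocation of $C\gamma/(v\ell)$ per group suffices. The total cost of these probes is at most

$$C\gamma\,\frac{(i'-i+1)\Theta_u}{kbv\ell}=C\gamma\,\frac{i'-i+1}{k\beta(\tilde\theta_i)}\le2C\gamma\,\frac{i'-i+1}{ke_i}.\qquad\square$$

### D.3 Proof of Theorem 2.2

Note that $1/(ke_j)\le y_j$. While some arm in $[\![k+1,n-k]\!]$ has not been treated, let $i$ be the first such arm and proceed as follows.

- If $i$ is not light, use Lemma 8. The cost is at most $132\,y_i$.
- If $i$ is light, let $i'$ be the last arm with $e_{i'}\le2e_i$. Use Lemma 9 if $i'\le i_0$, and Lemma 11 otherwise. This rules out the block $[\![i,\max\{i_0,i'\}]\!]$ at cost $C(B+\gamma\sum_jy_j)$, where the sum runs over the block.

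The blocks are disjoint, and $e_i$ more than doubles from one light block to the next. By Lemma 4.2,

$$\tau(\theta_k)\le e_j\le2\tau(\theta_k)\big(m+k\ln(1+n^{3n})\big).$$

There are therefore $\mathcal O(\ln n)$ light blocks, and the total cost so far is at most $C(\gamma\Phi+B\ln n)$.

It remains to rule out the last $k$ arms. Put $i=n-k$. If $i$ is not light, Lemma 8 rules out each of them at cost at most $132\,y_i$. If $i$ is light, Lemma 11 with $i'=n$ rules them all out at cost $C(B+\gamma ky_i)$. Since $n\ge3k$ and $y_j$ is non-increasing, $ky_{n-k}\le\Phi$. This completes the proof. □

## E Analysis for Equal Optimal Weights

**Proof of Theorem 3.1.** Here $\Theta_u=b_u$ and $v_u/b_u\le m/k$. The function $b\mapsto b\ln(1+1/(bz))$ is increasing, so

$$\beta(z)=m\ln\Big(1+\frac1{kz}\Big)\ge\frac12\min\Big\{m,\frac m{kz}\Big\}.$$

For $z\le1$, we have $\tau(z)\le\tau(0)\le m$ and $z\tau(z)\le\tau(1)=m/(k+1)$. Therefore $\tau(z)\le2\beta(z)$, which covers the unmoved arms. A moved arm has $\tilde\theta_j\le1/k$, so $\tau(\theta_j)\le m\le2\beta(\tilde\theta_j)$. In both cases $\beta(\tilde\theta_j)\le e_j\le3\beta(\tilde\theta_j)$. □

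**Proof of Theorem 3.2.** No arm is moved in any of the four profiles.

For $\theta_{k+s}=2^{-s}$, we have $\rho=2$ and

$$\Psi\le\frac2{km}\sum_{s\le n}\frac1{\ln(1+2^s/k)}\le C\Big(\frac1m+\frac{\ln n}{km}\Big).$$

Theorem 2.2 with $B=2$ gives $c^*\le C\ln n$. The lower bound in this row of Table 1 is Theorem 3.3.

For the other rows, let $n\ge k^3$. The lower bounds follow from Theorem 1.

- For weights in $[1/2,1)$, $\Psi=\Theta(\frac1m\sum_j\Delta_j^{-1})$. Apply Theorem 2.1.
- For weights equal to $z\in[1/k,1/2]$, $\Psi=\Theta(zn/m)$ and $zn/m\ge n^{1/3}$. Apply (2) with $\varepsilon=1/3$.
- For $\theta_{k+s}=1/(s+1)$, $\Psi=\Theta(n/(km\ln n))=\Omega(\ln n)$ and $\rho=2$. Apply Theorem 2.2 with $B=2$. □

**Proof of Theorem 3.3.** The idea is to let the compression depend on the allocation. Let $N$ be feasible.

Call $j>k$ *near* if $\theta_j>1/2$, and *far* otherwise. A near arm has $y_j\ge1/(3m)$. By Theorem 1, there are at most $240m\,\mathrm{cost}(N)$ near arms. Since $j>k\ge2$,

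$$\sum_{j\text{ near}}\frac1j\le60km\,\mathrm{cost}(N).\tag{11}$$

For a far arm $l$, let $\nu_l:=\sum_{S\ni l}N_S$. Then $\sum_{l\text{ far}}\nu_l\le2k\,\mathrm{cost}(N)$.

Call $i>k$ a *jump* if $\theta_{i-1}/\theta_i>2$, and let $g(i,l)$ count the jumps in $[\![i+1,l]\!]$. Define

$$F_i:=\sum_{l\ge i}\nu_l\,2^{-g(i,l)}\quad\text{if }i\text{ is a jump},\qquad F_i:=0\quad\text{otherwise}.$$

All arms from a jump onward are far, and summing a geometric series gives $\sum_iF_i\le2\sum_{l\text{ far}}\nu_l$.

Fix a far arm $j$. Obtain $w$ from $\theta$ by capping the ratio $\theta_{i-1}/\theta_i$ at $K_i:=2+2mjF_i$ for each $k<i\le j$. All other consecutive ratios are unchanged. Only jumps are affected, and each keeps a ratio of at least two. Thus, if ratio $i$ is reduced and $a<i\le l$, then $w_l/w_a\le2^{-g(i,l)}/K_i$. By (3) and (7),

$$I_N(w)\le m\sum_{k<i\le j}\frac{F_i}{K_i}\le\frac12.$$

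Lemma 7 now gives $m\nu_j\ln(1+1/w_j)\ge1/2$.

Let $A_j:=\frac1j\sum_{i\le j}iF_i$. We have $\ln K_i\le\ln2+\ln(j/i)+miF_i$ and $\sum_{i\le j}\ln(j/i)\le j$. Therefore $\ln(1+1/w_j)\le3j(1+mA_j)$, and

$$\frac1j\le\frac1{j(1+mA_j)}+\frac{mA_j}j\le6m\nu_j+\frac{mA_j}j.$$

Finally, $\sum_jA_j/j\le\sum_iiF_i\sum_{j\ge i}j^{-2}\le2\sum_iF_i$. Summing over the far arms gives

$$\sum_{j\text{ far}}\frac1j\le10m\sum_{l\text{ far}}\nu_l\le20km\,\mathrm{cost}(N).$$

Adding (11) and using $\sum_{j=k+1}^n1/j\ge\ln\frac{n+1}{k+1}$ proves the claim. □
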